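# Cache Management under Routing Constraints: the Deterministic Competitive Ratio of Directed Access Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered paging models expert caching in Mixture-of-Experts language models by requiring requests to visit the layers in cyclic order. It is one case of paging on a *directed access graph*, which specifies the pages that may follow each page. Efficient near-optimal algorithms for undirected access graphs have been known since the 1990s, while the general directed case was left open.

We determine the optimal deterministic competitive ratio $c$ of every directed access graph on $N$ pages, up to a constant factor and an additive $O(\log^4N)$. A polynomial-time algorithm achieves ratio $O(c+\log^4N)$. It uses random bits in one step, and its guarantee holds against adaptive offline adversaries. On graphs of polylogarithmic degree, ratio $O(c)+\operatorname{polylog}N$ is achieved without randomness. For cache size $k$, we also give a deterministic polynomial-time algorithm that is within a factor $O(\log k)$ of optimal on every directed graph, without knowing the graph.

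## 1 Introduction

A Mixture-of-Experts (MoE) language model holds far more weights than it uses for any one token. In each layer a router selects an expert, whose weights must then be present in fast memory. When only some of the experts fit, the eviction policy largely determines how much time is spent loading them.

Angelopoulos, Marchal, Obrecht and Simon [1] formalized this task as *layered paging*, in which requests cycle through $\ell$ layers of $n$ experts. They asked how much a policy can gain from this structure. Their deterministic answer is mostly negative: for a cache of size $k=n\ell-1$, no ratio below $k-\ell+1$ is possible, and Least-Recently-Used (LRU) already achieves $k$.

That bound relies on any expert being allowed to follow any expert of the preceding layer. With fewer allowed transitions, the optimal ratio can be far below $k$ while LRU does not improve. This leads to a more general question:

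*Given an arbitrary set of allowed transitions between pages, what is the best competitive ratio, and can an efficient policy achieve it?*

### 1.1 Contribution

Let $G$ be the directed graph of allowed transitions, with $N$ vertices and maximum degree $\Delta$. Let $c$ be its optimal deterministic competitive ratio. In Section 2 we define a combinatorial parameter $\phi$ of $G$ and $k$. Our main result is that, for every $G$ and $k$,

$$\phi/5\;\le\; c\;\le\; O(\phi+\log^4N).$$

The upper bound is algorithmic. We obtain the following polynomial-time algorithms, none of which needs an additive constant in its cost.

| Algorithm | Knows $G$ | Type | Competitive ratio |
|---|---|---|---|
| HALVE | no | deterministic | $O(c\log(2+k/c))$ |
| VINE, random batches | yes | randomized, adaptive offline adversary | $O(c+\log^4k+\log k\log N)$ |
| VINE, arbitrary batches | yes | deterministic | $O(c+\log^2k+\min\{\Delta,\sqrt k\}\log k)$ |

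Section 3 proves the lower bound and analyzes HALVE. Section 4 develops the required structure of strongly connected digraphs, and Section 5 presents VINE.

Fiat and Mendel [8] asked whether an efficient algorithm can be within a constant factor of optimal on every directed access graph. For the deterministic ratio, VINE achieves this whenever $c\ge\log^4N$, using random bits on graphs of large degree. We do not obtain a constant factor for all smaller $c$, and we do not remove the random bits in general.

### 1.2 Related Work

Unrestricted paging has deterministic ratio $k$ [14]. Borodin, Irani, Raghavan and Schieber [4] introduced access graphs. For undirected graphs they proved lower bounds from *vine decompositions*, and gave an algorithm within a factor $O(\log k)$ of optimal. Irani, Karlin and Phillips [9] improved this factor to a constant. Fiat and Karlin [6] treated randomized algorithms, and Fiat and Mendel [8] removed the need to know the graph.

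The directed results in [4,9] concern restricted graphs arising from structured programs. To our knowledge, no efficient deterministic algorithm for general directed graphs was known to improve on the generic guarantee $k$. Markov paging [10] also has directed transitions, but draws them at random.

Our parameter is a directed version of the vines of [4], and evicting the middle of a vine is an idea from the undirected algorithms [6,8]. We use a theorem of Sands, Sauer and Woodrow [12] on pairs of partial orders, and two theorems of Daligault and Thomassé [5] on trees with many leaves. The analysis of random batches borrows the version-space argument [11] and Occam's razor [3] from learning theory.

## 2 Directed Access Graphs: a Model for Constrained Routing

### 2.1 Routing in MoE Architectures

Layered paging corresponds to the graph with all arcs from each layer to the next, including from the last layer to the first. In trained models, the experts chosen in consecutive layers are correlated [15]. Deleting arcs is a worst-case idealization of such correlations.

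For example, suppose that expert $i$ of one layer is always followed by expert $i$ of the next, and that each token starts with an arbitrary expert. For $k=n\ell-1$, the sequence of [1, Theorem 3] is still allowed, so LRU has ratio $k$. The parameter $\phi$ of this graph is only $\Theta(n)$, for any number of layers.

Some routers also inspect the cache [13]. This is one reason to seek guarantees against adaptively chosen requests.

### 2.2 Paging on a Directed Access Graph

The pages are the $N>k$ vertices of a digraph $G$, and a request sequence $\sigma$ is a walk in $G$. The cache holds $k\ge2$ pages and starts empty. A requested page must be in the cache, and each load costs 1. Our algorithms may load pages in advance, since postponing such loads never increases the cost. Paths are directed and simple. A vertex set is *strongly connected* if the subgraph it induces is. We write $\log$ for $\log_2$.

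**Definition 1 (Competitive ratio).** An algorithm $A$ is *$\rho$-competitive* if $A(\sigma)\le\rho\,\mathrm{OPT}(\sigma)+\alpha$ for some constant $\alpha$ and all walks $\sigma$. It is *strictly* $\rho$-competitive if $\alpha=0$. We let $c=c(G,k)$ be the infimum of the ratios $\rho\ge1$ of deterministic online algorithms, with any $\alpha$ and no limit on computation.

An *adaptive offline* adversary chooses each request after seeing the earlier random choices of the algorithm, and pays $\mathrm{OPT}(\sigma)$. Both costs are then taken in expectation. Against this adversary, no randomized algorithm has ratio below $c$ [2].

**Definition 2 (Vines).** Let $H$ be a strongly connected digraph with a root $r$. A *vine system* consists of disjoint nonempty sequences $Y_1,\dots,Y_q$ of distinct vertices other than $r$, with the following property. If $Y_i=(y_1,\dots,y_t)$, then any two consecutive terms of $r,y_1,\dots,y_t,r$ are joined in each direction by a path with no inner vertex in $\bigcup_jY_j$.

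The *value* of the system is $\sum_i\log(1+|Y_i|)$. Let $\nu(H)$ be the largest value over all roots and systems. Define

$$\phi=\phi(G,k)=\max\Big\{1,\ \max_H\frac{\nu(H)}{|V(H)|-k}\Big\},$$

where $H$ ranges over the strongly connected subgraphs of $G$ with more than $k$ vertices.

In layered paging with $\ell\le k<n\ell$, take one token's cycle and $k+1-\ell$ further experts, each forming a one-vertex vine. This gives $\phi\ge k-\ell+1$, the quantity that appears in [1].

## 3 Competitive Analysis on Directed Access Graphs

### 3.1 A Lower Bound

**Theorem 1.** *For every $G$ and $k$, $c\ge\phi/5$.*

*Proof.* Let $H$ have $k+g$ vertices and a vine system of value $\nu$, with vertex set $Y$. Since $c\ge1$, we may assume $\nu>5g$. The adversary plays in stages, each starting at $r$. In each vine it maintains a run of $t_i$ consecutive vertices not yet requested in the stage. Initially the runs are the whole vines.

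Some vertex $v$ of $H$ is missing from the algorithm's cache. Let $y$ be the last vertex of $Y\cup\{r\}$ on a path from $r$ to $v$, and let $y'$ be the first such vertex on a path from $v$ to $r$. The adversary walks along a vine from $r$ to $y$, continues to $v$ and $y'$, and returns along a vine to $r$. This causes a miss.

Each of the two vine traversals can use either end of its vine. The better end leaves a run of length at least $(t_i-1)/2$. Hence the walk decreases $\sum_i\log(1+t_i)$ by at most 2.

A stage consists of $\lfloor(\nu-g)/2\rfloor\ge\nu/5$ such walks. At its end, $\sum_it_i\ge\sum_i\log(1+t_i)\ge g$. An offline algorithm leaves out $g$ unrequested vertices, and so pays at most $g$ per stage after its initial loads. Thus $c\ge\nu/(5g)$. ∎

Any upper bound in terms of $\phi$ must lose a logarithm. Take $m$ directed cycles that share only $r$, each with $m$ other vertices, and let $k=m^2-m+1$. Here $\phi=O(1)$. In a stage, the adversary repeats the cycles already visited until they are all cached, then visits the cycle with most missing pages. It stops when one cycle remains. This forces $\sum_{j=2}^{m-1}m/j$ misses at offline cost $m$, so $c=\Omega(\log k)$.

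### 3.2 From Paging to Probes

Both of our algorithms use the following framework. Put $h=\lceil\log 2k\rceil$.

**Phases.** Split $\sigma$ greedily into *phases*, which are maximal blocks with at most $k$ distinct pages. Let $g_i$ count the pages requested in phase $i$ but not in phase $i-1$. Then $\mathrm{OPT}(\sigma)\ge\frac12\sum_ig_i$ [7; 8, Lemma 2.2]. The first phase is served on demand.

Fix a later phase and let $g=g_i$. Let $U$ be the set of pages requested in the previous phase or so far in this one. We start with the pages of the previous phase in the cache, and always cache $k$ pages of $U$. The other $|U|-k\le g$ pages of $U$ are *holes*. Restoring the starting condition for the next phase costs at most $g$.

We first run LRU until it misses on a page already in $U$, which costs at most $g+1$. The requests since the previous request to that page form a closed walk. Its vertex set $V_0\subseteq U$ has more than $k$ elements.

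**Epochs.** The rest of the phase is divided into *epochs*. Each has a parameter $\gamma$, initially the least power of two with $\gamma\ge|U|-k$. When a request would violate this inequality, we interrupt the epoch and start a new one with $\gamma$ doubled. The parameters sum to at most $4g$. Therefore *an algorithm that pays $O(\rho\gamma)$ per epoch is strictly $O(\rho)$-competitive*.

To *clean up* means to evict, for the rest of the epoch, only pages not requested in the current phase. Each page then misses at most once, so this costs at most $k$. If $k\le2\gamma$, we clean up immediately. Assume from now on that $k>2\gamma$.

**The core.** Fix a set $K$ of $2\gamma+1$ pages of $U$. On each miss, evict the least recently used cached page of $K$, until some page misses for the second time in the epoch. This costs $O(\gamma)$. When that page was evicted, at least $\gamma$ other pages of $K$ had been requested more recently. The closed walk between its two misses therefore has more than $\gamma$ vertices.

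These vertices form the initial *core* $M$. Since $|U\setminus V_0|<\gamma$, we can choose a root $r\in M\cap V_0$. The core only grows during the epoch. It remains strongly connected and consists of pages requested in the phase. Cleaning up thus costs $O(|U\setminus M|+\gamma)$.

**Lemma 1 (Probe).** *Suppose that the last request lies in the core, and let $Q\subseteq V_0$. At cost at most $|Q|+\gamma+1$, either the epoch ends, or we enlarge the core so that it contains the last request and all but at most $\gamma$ vertices of $Q$.*

*Proof.* As long as some cached page of $Q\setminus M$ has not been requested during the probe, evict such a page on each miss. This costs at most $|Q|$. Afterwards all unrequested pages of $Q\setminus M$ are holes, so there are at most $\gamma$ of them.

Next, evict a core page on each miss, until a core page is requested. A cached core page exists because $|M|>\gamma$. The evicted pages remain holes until the last request, so this costs at most $\gamma+1$.

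The requests made during the probe form a walk from the core back to the core. Add them to the core. ∎

For the analysis, let $H$ be the subgraph of $G$ induced by $V_0$ and the last core of the epoch. It is strongly connected and has between $k+1$ and $k+\gamma$ vertices. Hence

$$\nu:=\nu(H)\le\phi\gamma .$$

An *ear* of a strongly connected set $C\ni r$ is a path outside $C$ whose first vertex has an in-neighbor in $C$ and whose last vertex has an out-neighbor in $C$. Given disjoint ears, one vertex from each yields a system of one-vertex vines. Consequently,

$$\text{such a set }C\text{ has at most }\nu\text{ disjoint ears in }H. \tag{1}$$

A *gap* of a path is a maximal subpath outside the core. It is *inner* if it contains neither end of the path. Inner gaps are ears of the core, and so are all gaps of an ear of an earlier core.

Consider disjoint paths with $u>m$ vertices in total. An *even $m$-probe* lists their vertices path by path and probes every $\lceil u/m\rceil$-th one. A subpath with $j$ probed vertices has fewer than $(j+1)\lceil u/m\rceil$ vertices. So, after the probe,

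$$\text{any }q\text{ gaps of these paths have at most }2(q+\gamma)u/m\text{ vertices in total.} \tag{2}$$

**Lemma 2 (Ears).** *At cost $O(\nu+\gamma h)$, either the epoch ends, or we obtain a core $M_0$ and disjoint ears of $M_0$, with vertex set $E$, such that $|U\setminus(M_0\cup E)|\le17\gamma$ for the rest of the epoch. This does not require knowing $G$. If $G$ is known, we can also ensure that no ear has a forward chord, that is, an arc to a later vertex of the ear other than the next one.*

*Proof.* Take a spanning out-tree $T^+$ and a spanning in-tree $T^-$ on $V_0$, rooted at $r$. If $G$ is known, use shortest-path trees of $G[V_0]$, whose paths have no forward chords. Otherwise use arcs of the closed walk that defined $V_0$.

By the theorem of [12], there is a set $X$ of vertices, pairwise incomparable in both trees, such that every vertex lies on the path between $r$ and some $x\in X$ in one of the trees. It can be found as follows. Start with $A=V_0\setminus\{r\}$, and let $X$ always denote the vertices of $A$ with no proper $T^+$-descendant in $A$. While some vertex of $X$ is a proper $T^-$-ancestor of another, delete it from $A$. By transitivity, each deleted vertex remains a $T^-$-ancestor of a vertex of $X$, so the final set is as required.

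The vertices of $X$ form a system of one-vertex vines, so $|X|\le\nu$. In each tree, the union of the paths between $r$ and $X$ splits into $|X|$ disjoint paths. This gives two families $\mathcal P^+$ and $\mathcal P^-$ that together cover $V_0$.

To *attach* a family of disjoint paths, first probe all their ends. At most $\gamma$ gaps are then not inner. While these gaps have more than $8\gamma$ vertices in total, apply an even $8\gamma$-probe to them. By (2), each probe halves the total size of the non-inner gaps of the family. The cost is $O(\gamma h)$, plus $O(1)$ per path.

Attach $\mathcal P^+$, and let $C$ be the union of the core and the inner gaps of $\mathcal P^+$. This set is strongly connected. By (1), deleting $C$ from $\mathcal P^-$ leaves at most $3\nu$ paths. Attach these too, and let $M_0$ be the resulting core.

The ears are the inner gaps of the second attached family, together with the remaining parts of the inner gaps included in $C$. With $M_0$, they cover all but $16\gamma$ vertices of $V_0$. ∎

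### 3.3 An Algorithm That Does Not Know the Graph

In each epoch, HALVE applies Lemma 2 and sets $m=8\gamma$. While $|E\setminus M|>m$, it applies an even $m$-probe to the gaps of the ears, and doubles $m$ if this fails to halve $|E\setminus M|$. It then cleans up.

**Theorem 2.** *HALVE is deterministic, runs in polynomial time, and is strictly $O(\phi\log(2+k/\phi))$-competitive on every directed access graph.*

*Proof.* By (1) and (2), $m$ is never doubled once $m\ge4(\nu+\gamma)$. Hence $m\le16\phi\gamma$. For each value of $m$ there are $O(\log(2+k/m))$ probes, each costing $O(m)$. Summing over the powers of two gives $O(\phi\gamma\log(2+k/\phi))$. The function $x\log(2+k/x)$ is increasing and $\phi\ge1$, so this bound also covers Lemma 2 and the clean-up. ∎

## 4 The Structure of the Ears

HALVE pays a logarithm for every ear. This is necessary for an ear that contains a long vine, but wasteful for an ear that can only be traversed in one piece. We now show that the ears split into few intervals, each of which behaves like a single vine.

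From here on, $G$ is known and the ears have no forward chords. An *interval* is a subpath of an ear, ordered along the ear. Vertices outside $M_0\cup E$ are *outsiders*. Let $W$ be the set of outsiders in $H$, so $|W|\le17\gamma$.

A set $Y$ is *entry-free from $A$* if each $y\in Y$ can be reached from $A$ by a path avoiding $Y\setminus\{y\}$. It is *exit-free to $A$* if the same holds with all arcs reversed. Unless stated otherwise, the graph is $H$ and $A=\{r\}$. A set of ear vertices that is both entry-free and exit-free has size at most $\nu$.

An interval is *rich* if it contains an entry-free triple and an exit-free triple. The two triples may differ.

### 4.1 Rich Intervals

**Proposition 1.** *The maximum number $\kappa$ of disjoint rich intervals is $O(\nu+\gamma)$.*

The difficulty is that paths witnessing the richness of one interval may pass through the others. We use the following result.

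**Theorem (Daligault and Thomassé [5, Theorems 1 and 2]).** *Let $D$ be a loopless digraph with a root of indegree 0 and outdegree at least 2, whose out-neighbors have no other in-neighbor. Suppose that all vertices are reachable from the root, even after deleting any one non-root vertex. Let $L$ be the maximum number of leaves of a spanning out-tree. Then at most $6L$ vertices have indegree at least 3, and at most $24L$ vertices have an incoming arc whose reverse is absent.*

Say that $u$ *dominates* $v\ne u$ if every path from $r$ to $v$ contains $u$. An ear vertex dominates no vertex of $M_0$. The ear vertices that it dominates form an interval immediately after it.

For $Y\subseteq E$, let $D_Y$ be the digraph on $Y\cup\{r\}$ with an arc $uv$, for $u\ne v$, whenever $H$ has a path from $u$ to $v$ with no inner vertex in $Y\cup\{r\}$. Write $y^-$ and $y^+$ for the previous and next vertices of $Y$ on the ear of $y$. Call $y$ *entry-plain* if both exist and $y$ has no other in-neighbor in $D_Y$. Define *exit-plain* in the same way with out-neighbors.

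The next two lemmas also hold with all arcs reversed.

**Lemma 3.** *Suppose that no vertex of $Y\subseteq E$ dominates another, and that $t$ of them are not entry-plain. Then $Y$ has an entry-free subset of size at least $t/33$.*

*Proof.* Assume $|Y|\ge2$. In $D_Y$, delete the arcs into $r$ and the arcs from $Y$ into out-neighbors of $r$. Since there is no domination, the resulting digraph satisfies the hypotheses of the cited theorem. The leaves of any spanning out-tree are entry-free in $H$, so it suffices to prove $t\le33L$.

The root has at most $L$ out-neighbors, including the first vertex of $Y$ on each ear. Hence at most $3L$ vertices $y$ are last on their ear, or have $y$ or $y^+$ among these out-neighbors.

Any other vertex $y$ that is not entry-plain has the in-neighbor $y^-$ and an in-neighbor outside $\{y^-,y^+\}$. If the arc $y^+y$ is present, $y$ has indegree at least 3. Otherwise the arc $yy^+$ has no reverse. Thus $t\le3L+6L+24L$. ∎

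**Lemma 4.** *Given $t$ disjoint rich intervals, there is an entry-free set consisting of one vertex from each of at least $t/99$ of them.*

*Proof.* Choose an entry-free triple $a_1<a_2<a_3$ in each interval. Let $Y$ consist of the chosen vertices that dominate no other chosen vertex. Since $a_1$ does not dominate $a_2$, and $a_2$ does not dominate $a_3$, both $a_1$ and $a_2$ lie in $Y$.

The successor of $a_2$ in $Y$ is $a_3$ or a vertex dominated by $a_3$. A path to $a_2$ avoiding $a_1$ and $a_3$ therefore shows that $a_2$ is not entry-plain. Lemma 3 gives an entry-free set of size at least $t/33$, with at most three vertices per interval. ∎

*Proof of Proposition 1.* Apply Lemma 4 to $\kappa$ disjoint rich intervals, and apply its reversed form to the intervals selected. List the surviving intervals ear by ear, and discard every second one. We retain $\Omega(\kappa)$ intervals $I_i$ and vertices $y_i,z_i\in I_i$, such that $Y=\{y_i\}$ is entry-free and $Z=\{z_i\}$ is exit-free. A whole rich interval lies between any two retained intervals of the same ear.

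*Removing domination.* Suppose that $z\in Z$ dominates another vertex of $Z$. It then dominates an entry-free triple $a_1<a_2<a_3$ lying before the next vertex of $Z$. Take a path from $r$ to $a_3$ avoiding $a_2$. It contains $z$, and all its later vertices are dominated by $z$.

There are no forward chords, so after $z$ the path stays between $z$ and $a_2$ until it reaches an outsider $w$. Thus $z$ dominates $w$, and $w$ is reachable without using any vertex of $Z$ other than $z$ and those before it on its ear. So $w$ determines $z$, and there are at most $|W|$ such vertices $z$. Discard their intervals, and do the same for $Y$ with arcs reversed.

*Counting the remaining intervals.* Renumber these intervals and restrict $Y$ and $Z$ to them. Every entry-free subset of $Z$ has size at most $\nu$. By Lemma 3, at most $33\nu$ vertices of $Z$ are not entry-plain in $D_Z$. Similarly, at most $33\nu$ vertices of $Y$ are not exit-plain in $D_Y$.

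We claim that any seven consecutive intervals contain one of these exceptions. Suppose that $I_{i-3},\dots,I_{i+3}$ contain none, so that they lie on one ear. Let $P$ be a path from $r$ to $y_i$ avoiding the rest of $Y$. Extend it along the ear to the first vertex of $Z$ at or after $y_i$, which is $z_i$ or $z_{i+1}$.

Read the vertices of $Z$ on this walk backwards. At an entry-plain vertex, the index changes by at most one. Hence $P$ contains a vertex $z\in\{z_{i-2},z_{i+3}\}$.

Let $y'$ be the last vertex of $Y$ at or before $z$ on the ear. It is one of $y_{i-3},y_{i-2},y_{i+2},y_{i+3}$. Following the ear from $y'$ to $z$, and then $P$, gives the arc $y'y_i$ of $D_Y$. So $y'$ is not exit-plain, a contradiction.

At most $7(66\nu+1)$ intervals therefore remain, and $\kappa=O(\nu+|W|)$. ∎

### 4.2 Intervals without a Free Triple

**Lemma 5.** *Let $J$ be an interval, and let $A\subseteq J$ contain its first vertex. Let $I\subseteq J$ be a nonempty interval with no triple that is entry-free from $A$ in $G[J]$. In polynomial time one can find $x_1<\dots<x_t$ in $I$ such that, in $G[J]$:*

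1. *for each $v\in I$ there is an $i$ such that every path from $A$ to $x_i$ contains $v$;*
2. *if $i<j<l$, every path from $A$ to $x_j$ contains $x_i$ or $x_l$;*
3. *for $2\le i<t$, some path from $x_{i+1}$ to $x_i$ avoids all other $x_j$.*

*Proof.* Select the last vertex of $I$, and each other vertex of $I$ whose successor is reachable from $A$ without it. Every unselected vertex lies on all paths from $A$ to its successor. This proves property 1.

Since there are no forward chords, a path to the successor of $x_i$ that avoids $x_i$ lies entirely after $x_i$. Hence each $x_l$ with $l\ge2$ is reachable from $A$ by a path lying after $x_{l-1}$. Each $x_i$ is also reachable along $J$ without using later vertices. A violation of property 2 would therefore make $x_i,x_j,x_l$ entry-free.

For property 3, take a path from $A$ to $x_i$ lying after $x_{i-1}$. By property 2 it contains $x_{i+1}$. Let $x_j$ be its last selected vertex before $x_i$, so $j>i$. If $j>i+1$, reach $x_j$ by a path lying after $x_{j-1}$, and continue to $x_i$ as before. This avoids both $x_{i-1}$ and $x_{i+1}$, contradicting property 2. So $j=i+1$. ∎

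### 4.3 Combining Vines

The algorithm meets its vines at different times, and a later vine may be accessible only through earlier ones. This costs only a constant per vine.

**Lemma 6.** *Let $(u_i,Y_i,v_i)$, for $1\le i\le q$, be disjoint sequences of distinct vertices of $H$, with ends $u_i,v_i$ and interior $Y_i$. Suppose that consecutive terms are joined in both directions by paths with no inner vertex in $Y=\bigcup_iY_i$. Suppose also that $r,u_i,v_i$ lie in a strongly connected set $M_i\subseteq V(H)$ disjoint from $Y_i\cup\dots\cup Y_q$. Then*

$$\sum_i\log(1+|Y_i|)\le\nu+4q .$$

*Proof.* For each end of the $i$-th sequence, choose a path from $r$ to it and a path from it to $r$, both within $M_i$. Mark the last vertex of $Y$ on the former and the first vertex of $Y$ on the latter, if they exist. Let $s_i$ be the number of marked vertices in $Y_i$, so $\sum_is_i\le4q$. A longest unmarked run $Y_i'$ of $Y_i$ satisfies

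$$1+|Y_i'|\ge\frac{1+|Y_i|}{1+s_i}.$$

We show by induction on $i$ that every term of the $i$-th sequence outside $Y_i'$ is connected to and from $r$ without using $\bigcup_jY_j'$. For the two ends, follow the chosen paths, whose marked vertices lie in earlier sequences. For the other terms, follow the sequence from the end on their side of $Y_i'$.

The nonempty runs $Y_i'$ thus form a vine system. The bound follows from $\log(1+s_i)\le s_i$. ∎

## 5 An Algorithm That Follows the Vines

**Theorem 3.** *For every directed access graph $G$ and every $k$, the following strict competitive ratios are achievable.*

- *(a) $O(\phi+\log^4k+\log k\log N)$, by a deterministic algorithm with unrestricted running time. The same ratio is achieved in polynomial time by a randomized algorithm, against adaptive offline adversaries.*
- *(b) $O(\phi+\log^2k+\min\{\Delta,\sqrt k\}\log k)$, by a deterministic polynomial-time algorithm.*

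With Theorems 1 and 2, this gives all the bounds of Section 1.1. The algorithm cuts the ears until Lemma 5 applies, and then runs binary searches on the resulting sequences. However, one outsider joining the core can open new routes into many intervals and invalidate their searches. We therefore run only a small batch of searches at a time.

### 5.1 Frames and Plans

VINE maintains disjoint intervals called *live frames*, which cover $E\setminus M$. Initially they are the ears of Lemma 2. A frame may be *replaced* by its current gaps, which become its children. It may also be *retired* once it lies in the core.

An *entry* of a frame $J$ is a vertex of $J$ with an in-neighbor in $(M\cup E)\setminus J$. An *exit* is a vertex of $J$ with an out-neighbor in that set. The first vertex of $J$ is an entry and the last is an exit. New entries and exits appear only when outsiders join the core.

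An interval of $J$ is *locally rich* if, in $G[J]$, it has a triple that is entry-free from the entries and a triple that is exit-free to the exits. The frame is *splittable at $p$* if its prefix ending at $p$ and the remaining suffix are both locally rich. A frame that is not splittable is *tame*.

**Definition 3 (Plan).** A *plan* for $J$ specifies a vertex $p\in J$. For each nonempty part $I$ of $J$ strictly before or after $p$, it also specifies a *side*, entry or exit, and a union $A$ of at most three intervals of $J$. On the entry side, $I$ must have no triple that is entry-free from $A$ in $G[J]$. On the exit side, it must have no triple that is exit-free to $A$.

The plan is *valid* while each set $A$ contains all entries or all exits of $J$, according to its side.

A frame has $k^{O(1)}$ plans, which can be listed in polynomial time. An invalid plan never becomes valid.

**Lemma 7.** *Every tame frame has a valid plan.*

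*Proof.* Let $p$ end the shortest locally rich prefix, or be the last vertex if there is none. Neither part is locally rich. Consider a nonempty part $I$, with first vertex $a$. By symmetry, assume that it has no triple that is entry-free from the entries.

Let $e_1<e_2$ be the first two entries after $a$, and put

$$A=\{v\in J:v\le a\}\cup\{e_1\}\cup\{v\in J:v\ge e_2\},$$

omitting terms that do not exist. This set contains all entries. We have $e_2\notin I$, since otherwise $a,e_1,e_2$ would be entry-free.

Each vertex of $A$ can thus be reached from an entry along $J$ without meeting $I$ earlier. A triple of $I$ that is entry-free from $A$ would therefore be entry-free from the entries. ∎

To *execute* a plan, we issue the following queries one at a time, skipping vertices already in the core. First query $p$. Then treat the two parts in turn. Apply Lemma 5 to the part, with arcs reversed on the exit side. Query $x_1,x_2,x_t$ (those that exist), and then repeatedly query a median of the $x_i$ outside the core. A query is *answered* if the probe containing it puts it in the core.

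Suppose that the plan is valid, and consider a part on the entry side. Every core vertex of $J$ is reachable from $A$ within $M\cap J$. By property 2, the $x_i$ outside the core are consecutive, so each answered median query halves their number. By property 1, the part lies in the core once all $x_i$ do. The exit side is symmetric.

An execution therefore has $O(h)$ answered queries before it finishes or its plan becomes invalid. If it finishes with a valid plan, its frame lies in the core.

### 5.2 The Algorithm

Let $\lambda=h^2$ for part (a) and $\lambda=1$ for part (b). Put $b=4\gamma h$ and $\theta=2b\lambda$. After applying Lemma 2, VINE repeatedly performs the first applicable round below.

1. **Splitting round.** If at least $\theta/2$ live frames are splittable, probe a splitting vertex of each. Replace every frame whose splitting vertex is now in the core. Each such replacement is a *split*.

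2. **Execution round.** If at least $\theta/2$ live frames are tame, form $b$ disjoint groups of $\lambda$ tame frames. Select a *batch*, consisting of one frame from each group and a valid plan for it. Repeatedly probe the current queries of all running executions.

   An execution *fails* as soon as its plan becomes invalid. It *succeeds* if it finishes with a valid plan, and its frame is then retired. Once at most $2\gamma$ executions are running, *abandon* them. The frames of failed and abandoned executions stay live.

3. **Halving round.** Otherwise there are fewer than $\theta$ live frames. If $|E\setminus M|\le44\theta$, clean up. If not, apply an even $44\theta$-probe to all gaps, and replace every live frame.

The selection of batches is specified in the proof of Theorem 3. Everything else is deterministic and takes polynomial time per request.

### 5.3 Analysis

**Lemma 8.** *An epoch has $O(\nu+\gamma)$ splits.*

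*Proof.* When an outsider $w$ joins the core, fix a path from $r$ to $w$ and a path from $w$ to $r$ within the core. The *anchors* of $w$ are the last vertex of $M_0\cup E$ on the former and the first such vertex on the latter. Call a frame *spoiled* if it is live when some outsider joins and contains one of that outsider's anchors. At most $2|W|$ frames are spoiled.

For an unspoiled live frame $J$, the set $(M\cup E)\setminus J$ is strongly connected. Indeed, when $J$ is created, this set consists of the core and ears of the core. Every vertex added later is an outsider, linked through outsiders to anchors in the set. It follows that locally rich intervals of $J$ are rich in $H$.

We claim that a frame with $s\ge1$ splits of unspoiled frames in its subtree contains $s+1$ disjoint rich intervals. We use induction. If the frame does not itself contribute such a split, add the bounds for the children whose subtrees do.

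Otherwise each child lies on one side of the split. A side containing $s'$ further such splits has $s'+1$ disjoint rich intervals: by induction if $s'\ge1$, and because the side is rich if $s'=0$. The two sides together give $(s-1)+2$ intervals, proving the claim.

There are thus at most $\kappa+2|W|$ splits, and Proposition 1 applies. ∎

**Lemma 9.** *Let $F$ be the number of frames created in an epoch, and $R$ the number of completed halving rounds. Then $F+\theta R=O(\nu+\theta h)$.*

*Proof.* Let $s$ count the splits and $F'$ the replaced frames, so $F'\le s+\theta R$. There are at most $\nu$ initial frames. The other frames that are never replaced form at most $2F'$ maximal runs of consecutive siblings.

Siblings are disjoint ears of a common core. Hence the interval spanned by three consecutive frames of a run is rich. Divide each run into such triples, leaving at most two frames. The resulting intervals are disjoint over all runs, so

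$$F\le\nu+3\kappa+5F'.$$

By (2), a halving round either halves $|E\setminus M|$ or creates more than $10\theta$ frames. Therefore $R\le h+F/(10\theta)$. Combining these inequalities gives

$$F\le\nu+3\kappa+5s+5\theta h+F/2 .$$

Proposition 1 and Lemma 8 finish the proof. ∎

**Lemma 10.** *If the completed execution rounds of an epoch contain $f$ failures, the epoch costs $O(\nu+\theta h+hf)$.*

*Proof.* Lemma 2, the halving rounds, the clean-up and a possible interrupted round cost $O(\nu+\theta h)$ in total.

In every other round, each probe has size $m>2\gamma$ and costs at most $m+\gamma+1\le3(m-\gamma)$. This is at most 3 per split or answered query. Lemma 8 bounds the splits, so it remains to count answered queries.

Failed executions contribute $O(hf)$. Abandoned executions contribute $O(\gamma h)=O(b)$ per round. Each round has at least $b/2$ successes or failures, so their total contribution is $O(F+f)$.

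Now consider a successful execution. For each of its two parts, take the run of vertices $x_j$ outside the core when the median queries begin. Let $Y_i$ be the longer run. The execution has $O(1+\log(1+|Y_i|))$ answered queries.

If $Y_i$ is nonempty, extend it by the neighboring $x_j$ on each side. Both belong to the core at that time, because $x_1,x_2,x_t$ do and the run is maximal. Consecutive terms are joined in one direction along the ear, and in the other by property 3 of Lemma 5. All these paths lie inside the frame, and retired frames are disjoint.

Order the runs by the times at which they were taken. Lemma 6 applies, with $M_i$ the core at the corresponding time. Successful executions therefore contribute $O(\nu+F)$, and Lemma 9 completes the proof. ∎

*Proof of Theorem 3.* We bound the number $f$ of failures in an epoch.

*Part (b).* Select batches arbitrarily. An outsider joins the core only once, and invalidates at most $\min\{\Delta,b\}$ running plans. By Lemma 10, the epoch costs

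$$O\big(\gamma\,(\phi+h^2+h\min\{\Delta,\gamma h\})\big).$$

This suffices unless $\Delta>\sqrt k$ and $\gamma h>\sqrt k$. In that case we clean up at the start of the epoch instead, at cost at most $k\le\gamma h\sqrt k$.

*Part (a).* Independently in each group, select a uniformly random frame and a uniformly random valid plan for it.

Fix a round and condition on the past. For a set $T$ of outsiders of $G$, let $f(T)$ count the selected plans that would become invalid if $T$ joined the core. Let $\mu(T)$ be its expectation. As $f(T)$ is a sum of independent indicators, $\mathbb E\,2^{f(T)}\le e^{\mu(T)}$. Define

$$\xi=\max_T\big\{f(T)\ln2-\mu(T)-|T|\ln N\big\}\ \ge 0 .$$

Then

$$\mathbb E\,e^{\xi}\le\sum_TN^{-|T|}\le(1+1/N)^N\le e ,$$

so $\mathbb E\,\xi\le1$ by Jensen's inequality. The deterministic algorithm finds a batch with $\xi\le1$ by exhaustive search. The polynomial-time algorithm uses the random batch.

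Let $T$ now be the set of outsiders that actually join the core during the round. However the adversary chooses it, the number of failures in the round is at most

$$\big(\xi+\mu(T)+|T|\ln N\big)/\ln2 . \tag{3}$$

We sum the three terms over the rounds of the epoch. By Lemma 9, $F\le\bar F$ for a value $\bar F=O(\gamma(\phi+h^4))$ that does not depend on the random choices.

- The sets $T$ are disjoint subsets of $W$. Hence $\sum|T|\ln N=O(\gamma\log N)$.
- The quantity $\lambda\mu(T)$ is the sum, over the frames in the groups, of the fraction of their valid plans lost in the round. For one frame with $m$ plans, these fractions sum over all rounds to at most $1+\frac12+\dots+\frac1m=O(h)$. Hence $\sum\mu(T)=O(\bar Fh/\lambda)=O(\bar F/h)$.
- A completed round with $T=\emptyset$ retires at least $b/2$ frames. So at most $17\gamma+2\bar F/b+1$ execution rounds start, and $\mathbb E\sum\xi=O(\gamma+\bar F/h)$.

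By (3), $h\,\mathbb Ef=O(\bar F+\gamma h\log N)$. The same bound holds without expectation for the deterministic algorithm. By Lemma 10, an epoch costs $O(\gamma(\phi+h^4+h\log N))$ in expectation, given the history before it.

For every realized request sequence, the parameters $\gamma$ of all epochs sum to at most $8\,\mathrm{OPT}(\sigma)$. Summing over epochs proves the stated ratio, also against adaptive offline adversaries. ∎

## 6 Conclusion

Vine systems determine the deterministic competitive ratio of every directed access graph, up to a constant factor and a polylogarithmic additive term. This covers layered paging under any restriction on which expert may follow which. The ratio can be approached in polynomial time, and within a logarithmic factor even when the restrictions are unknown.

Two questions remain. The first is whether an efficient algorithm can avoid the additive term. The example in Section 3.1 shows that its analysis would need a lower bound other than $\phi$. The second is whether good batches can be found deterministically in polynomial time on graphs of large degree. Finding a batch with $\xi=O(\gamma)$ would already help, and one with $\xi=O(1)$ would fully derandomize Theorem 3(a).
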